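\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\base}{\pi_{\mathrm{ref}}}
\newcommand{\Vh}{\widehat V}
\newcommand{\Uh}{\widehat U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calD}{\mathcal D}
\newcommand{\calR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Fault-Tolerant VGB for Masked Diffusion Models:\\ An Exponential Advantage of Remasking and the Optimal Failure Rate}
\author{Claude}
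\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-guided backtracking for masked diffusion (MDM-VGB) may remask a token at any position, but its known guarantee is no better than that of fixed-order backtracking. We prove that remasking enlarges the class of verifiers that can be used at all. Suppose that a process verifier is not too large on average, but may underestimate arbitrarily on an $\eta$ fraction of the masked versions of each target sequence, at each noise level. For sequences of length $n$, existing analyses need $\eta=O(1/n)$. We show that MDM-VGB samples the reward-tilted law in $O(n^2)$ steps for every $\eta\le 1/(20\sqrt n)$, with no assumption on the target. Value-guided samplers that do not remask need $2^{\Omega(\sqrt{\eta n/\log n})}$ calls, even with adaptive orders, lookahead and returns to earlier states. Finally, over a vocabulary of size $q$, the optimal query complexity among all algorithms is $q^{\Theta(\eta\sqrt n)}$ up to polynomial factors, and a Metropolis form of MDM-VGB attains it. The main tool is a resistance bound for the Boolean lattice: deleting a $c/\sqrt n$ fraction of every level increases the effective resistance from bottom to top by at most a constant factor.
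\end{abstract}

\section{Introduction}

A process verifier estimates the reward that a partial sequence will earn once completed. Samplers use such estimates to draw from the reward-tilted law of a generative model, and they must do so without amplifying the verifier's errors. The backtracking walk of Sinclair and Jerrum \cite{SJ}, brought to language models as AR-VGB by Rohatgi et al.\ \cite{Roh}, achieves this when the estimates are within a bounded factor of the truth. Jeon, Vuong and Tao \cite{JVT} moved the walk from the prefix tree to the graph of all masked states. Their chain, MDM-VGB, can erase an early token while keeping later ones, and it does much better than AR-VGB in their editing experiments. Their analysis, however, compares the masked-state graph with prefix trees, so it yields the same guarantee under the same kind of assumption. It leaves open whether remasking makes any sampling problem tractable that is intractable without it.

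We answer this question by studying verifiers that sometimes fail outright. Call a state a \emph{miss} if the verifier scores it far below its true value, for example by declaring a completable state hopeless. A tree has one path to each leaf, and one miss on that path cuts it. Accordingly, the sequential Monte Carlo (SMC) guarantee of Golowich et al.\ \cite{Gol}, which allows misses, pays the sum of the miss probabilities over all $n$ depths. It becomes vacuous once the miss rate exceeds $1/n$.

The masked versions of a sequence form a Boolean lattice, which offers many routes around a miss. What matters is which routes a sampler can take. We show that an adversary can block all \emph{increasing} routes with a miss rate of $\operatorname{polylog}(n)/n$, so the freedom to choose the unmasking order gains almost nothing. Routes that also remask survive up to rate $c/\sqrt n$. Moreover, enough of them survive that the random walk finds them with only a constant-factor slowdown.

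\paragraph{Contributions.}
\begin{itemize}
\item MDM-VGB samples any reward-tilted law in $O(n^2)$ steps at miss rate $1/(20\sqrt n)$, wherever the misses are placed (Theorem~\ref{thm:main}). If each miss is triggered by the mask pattern on at most $s$ positions, the tolerated rate is $1/(20\sqrt s)$, independent of $n$.
\item Remasking-free value-guided samplers need $2^{\Omega(\sqrt{\eta n/\log n})}$ calls at miss rate $\eta$ (Theorem~\ref{thm:free}). This class contains best-of-$N$, value-guided rollouts, SMC, beam search, tree search and AR-VGB. At $\eta=1/(20\sqrt n)$ the gap is $O(n^2)$ against $2^{\widetilde\Omega(n^{1/4})}$.
\item For all $\eta\le1/2$, the optimal number of verifier queries is $q^{\Theta(\eta\sqrt n)}$ up to factors polynomial in $n$ and $q$ (Theorems~\ref{thm:block} and~\ref{thm:all}). Thus no polynomial-query algorithm tolerates a higher rate than MDM-VGB by more than a factor $O(1+\log_q n)$.
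\end{itemize}
Our miss rate is measured separately for each target sequence, over the random mask, and a small set of sequences may be exempt. Theorem~\ref{thm:all}(b) shows that an average over sequences would not suffice for any algorithm.

\section{Other related works}

Rohatgi et al.\ \cite{Roh} also analyze AR-VGB under average-case bounds on the verifier's multiplicative error. Golowich et al.\ \cite{Gol} prove that SMC with $N$ particles has total variation error at most
\[
n\sqrt{MC_{\rm act}/N}+\sum_{k=1}^{n-1}\Prob_{z\sim\pi^\star_k}\big[\pi^\star_k(z)\ge M\widehat\pi_k(z)\big]
\]
for every $M\ge1$. Here $\pi_k^\star$ and $\widehat\pi_k$ are the true and verifier-weighted laws at depth $k$, and $C_{\rm act}$ is defined in Section~\ref{sec:prelim}. The sum is the union bound that remasking avoids. Jeon and Tao \cite{JT} treat continuous states under mean-square verifier error, assuming that rewards and verifier values are bounded away from zero.

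Other benefits of any-order generation concern parallelism. Access to arbitrary conditional marginals allows sampling in sublinearly many rounds \cite{AGR,Auto}. Remasking and revision can correct the errors of parallel decoding or reduce its number of rounds \cite{ReMDM,DHW,Rev}. These works do not address verifier failures.

The scale $1/\sqrt n$ is that of Harper's vertex-isoperimetric theorem \cite{Harper}. We use Talagrand's surface area \cite{Tal} in the edge-colored form introduced by Khot, Minzer and Safra \cite{KMS}; see also \cite{EKLM}. Lemma~\ref{lem:iso} is a functional version of that known inequality, proved by the semigroup method \cite{Led,IVV}. Expansion after vertex faults is studied in \cite{Bag}, and mixing on a hypercube with random deletions in \cite{HPS}. We need a different conclusion, namely a resistance bound between two specified vertices, which depends on all levels of the lattice. Our hard instances use tribes \cite{BL} and random codes, the latter in the spirit of \cite{AGR}.

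\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{JVT} and suppress the context $x$. Let $n\ge2$, let $\calV$ be a vocabulary of size $q\ge2$, and let $\calY=\calV^n$ be the set of \emph{leaves}. A masked state $z\in(\calV\cup\{\mathtt{[mask]}\})^n$ has revealed set $R(z)$ and depth $|R(z)|$. The \emph{root} $\varnothing$ has depth zero. For $y\in\calY$ and $S\subseteq[n]$, the state $y_S$ agrees with $y$ on $S$ and is masked elsewhere. A \emph{child} of $z$ reveals one more token.

\paragraph{Reward-tilted sampling.}
Given a base law $\base$ on $\calY$ and a reward $\tau\ge0$ with $Z=\E_{\base}\tau>0$, the target is $\pi^\star=\base\tau/Z$. The probability of a masked state is the total probability of its completions. We consider only states with $\base(z)>0$. The value $V^\star(z)$ is the expected reward of a $\base$-completion of $z$, so
\[
\base(z)V^\star(z)=Z\pi^\star(z).
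\]
The sampler has the conditionals of $\base$ and a verifier $\Vh\ge0$. Put $\Uh=\base\Vh$, with $\Uh=0$ where $\base=0$. The action-level coverage $C_{\rm act}$ is the least constant with $V^\star(c)\le C_{\rm act}V^\star(z)$ whenever $c$ is a child of $z$.

\paragraph{Random masks.}
Let $\nu_p$ be the law of a set $S\subseteq[n]$ that contains each position independently with probability $p$. Then $y_S$ is the output of the forward masking process at noise level $1-p$. Put $\nu(S)=\binom n{|S|}^{-1}$. This measure has total mass $n+1$ and satisfies $\nu_p\le\nu$ and $\int_0^1\nu_p\,dp=\nu/(n+1)$.

The \emph{mask walk} $K$ adds a uniformly random missing position or removes a uniformly random present position, each with probability $1/2$. It stays put if the chosen move is impossible. It is reversible for $\nu$, since for $i\notin S$,
\begin{equation}\label{eq:K}
\nu(S)K(S,S\cup\{i\})=\nu(S\cup\{i\})K(S\cup\{i\},S)=\frac1{2n}\binom{n-1}{|S|}^{-1}.
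\end{equation}
For an integer $r\ge1$, let $M_r=(K+K^2+\dots+K^r)/r$.

\section{Methods and Theoretical Guarantees}

\subsection{Formulation of the samplers}

The first chain is the one of \cite{JVT}, with singleton blocks and gate exponent $\lambda=0$.

\begin{definition}[MDM-VGB]\label{def:vgb}
Join each state $z$ to each of its children $c$ by an edge of weight $\binom{n-1}{|R(z)|}^{-1}\Uh(c)$. MDM-VGB is the random walk on this weighted graph.
\end{definition}

A step of this walk scores at most $nq+1$ states. The next variant scores one state per step and can make longer moves.

\begin{definition}[Metropolis MDM-VGB of radius $r$]\label{def:met}
At a state $z$ with $S=R(z)$, draw $S'\sim M_r(S,\cdot)$. Fill the positions of $S'\setminus S$ and then remask those of $S\setminus S'$, obtaining $z'$. Fix one of the following two rules, each with an associated cost parameter $\Gamma$.
\begin{itemize}
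\item \emph{Uniform proposals} ($\Gamma=q$). Draw the new tokens uniformly, and move to $z'$ with probability $\min\{1,q^{|S'|-|S|}\Uh(z')/\Uh(z)\}$.
\item \emph{Base proposals} ($\Gamma=C_{\rm act}$). Draw the new tokens from $\base(\cdot\mid z)$, and move to $z'$ with probability $\min\{1,\Vh(z')/\Vh(z)\}$.
\end{itemize}
\end{definition}

Misses can disconnect the graph, so neither chain need have a spectral gap. We therefore stop at a geometric time, as in personalized PageRank \cite{ACL}. We also hold at leaves, as suggested in \cite{JVT}. The parameter $\kappa$ below is that of Assumption~\ref{ass:cal}.

\begin{definition}[Sampler with budget $T$]\label{def:sampler}
Let $H=\kappa(n+1)$. Modify the chain so that at a leaf it takes its usual step with probability $1/(1+H)$ and otherwise stays. Run it from the root for a number of steps that is geometric on $\{0,1,\dots\}$ with mean $T$. Output the final state if it is a leaf. Otherwise start again.
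\end{definition}

\subsection{Tolerance to verifier failures}

\begin{assumption}[Calibration]\label{ass:cal}
The verifier equals $\tau$ on leaves. For a given $\kappa\ge1$, it satisfies $\E\,\Vh(Y_S)\le\kappa Z$, where $Y\sim\base$ and, independently, $p\sim\mathrm{Unif}[0,1]$ and $S\sim\nu_p$.
\end{assumption}

This is our only restriction on overestimates. It holds with $\kappa=1$ if the mean prediction equals the mean reward. Some such restriction is necessary, because a verifier that returns $\max\tau$ on all non-leaf states never underestimates and gives no guidance.

\begin{definition}[Misses]
A state $z$ is a \emph{miss} if $\Vh(z)<V^\star(z)/\kappa$. For $y$ in the support of $\pi^\star$, let $B_y=\{S\subseteq[n]:y_S\text{ is a miss}\}$. For a family $B$ of subsets of $[n]$ and $S\in B$, let $s_B(S)$ be the number of $i$ with $S\triangle\{i\}\notin B$. The \emph{rate} and \emph{surface area} of $B$ are
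\[
\eta(B)=\max_{p\in[0,1]}\nu_p(B),\qquad
\sigma(B)=\max_{p\in[0,1]}\sum_{S\in B}\nu_p(S)\sqrt{\max\{1,s_B(S)\}}\ \le\ \sqrt n\,\eta(B).
\]
The verifier has \emph{miss rate at most $\eta$} if $\eta(B_y)\le\eta$ for every such $y$.
\end{definition}

If $B$ contains at most an $\eta$ fraction of the sets of each size, then $\eta(B)\le\eta$. The $\kappa$-accurate verifiers of \cite{JVT} satisfy Assumption~\ref{ass:cal} and have no misses.

\begin{theorem}[Fault tolerance of MDM-VGB]\label{thm:main}
Let Assumption~\ref{ass:cal} hold, and let $\beta\ge0$ and $\delta>0$ satisfy $\beta+\delta\le1/2$. Suppose that $\sigma(B_y)\le1/20$ for all $y$ outside a set of $\pi^\star$-mass at most $\beta$. In particular, it suffices that these $y$ satisfy
\[
\eta(B_y)\le\frac1{20\sqrt n}.
\]
Then the MDM-VGB sampler with $T=2601\,\kappa^2n(n+1)/\delta^2$ takes at most $6T$ steps in expectation. Its output law $\widehat\pi$ satisfies
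\begin{equation}\label{eq:goal}
\TV(\widehat\pi,\pi^\star)\le\beta+\delta
\qquad\text{and}\qquad
\widehat\pi(y)\le\frac{\pi^\star(y)}{1-\beta-\delta}\quad\text{for all }y.
\end{equation}
The same holds for Metropolis MDM-VGB of radius one, with $T$ multiplied by $\Gamma$.
\end{theorem}

\begin{remark}[Rates independent of the length]
Suppose that $B_y$ is a union of subcubes, each fixing the mask status of at most $s$ positions. Then $s_{B_y}\le s$, so the theorem applies when $\eta(B_y)\le1/(20\sqrt s)$.
\end{remark}

\paragraph{Proof sketch.}
We decompose the Dirichlet form over target sequences, whereas \cite{JVT} decomposes the graph over unmasking orders. Each $y$ contributes a Boolean lattice with $B_y$ deleted. It suffices to show that this lattice has resistance $O(n)$ between $\emptyset$ and $[n]$. Given a potential $g$, consider the interval between its lower and upper terciles under $\nu_p$. Isoperimetry shows that $B_y$ is too small to separate the two tails. Hence the length of the interval is controlled by the energy of the surviving edges. The intervals at nearby values of $p$ overlap, and $O(\sqrt n)$ of them link $g(\emptyset)$ to $g([n])$. The misses cost a constant factor in each interval, and these costs do not compound. Appendices~\ref{app:reduction} and~\ref{app:lattice} give the full proof.

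\subsection{Necessity of remasking}

An algorithm that can type in arbitrary states can imitate remasking by retyping a state without one token. To isolate the role of remasking, we consider algorithms that obtain states only by extending earlier ones.

\begin{definition}[Remasking-free samplers]
A remasking-free sampler grows a tree of states from the root and outputs one of its nodes. In each call it selects any existing node and any masked position of that node. There are two access models.
\begin{itemize}
\item \emph{Token-blind access.} All $q$ children at that position are added in a fresh random order. The sampler sees their base probabilities and verifier values, but not their tokens.
\item \emph{Sample access.} One child is drawn from the base model. The sampler sees its token, base probability and verifier value.
\end{itemize}
\end{definition}

Memory and computation are unrestricted. These models allow adaptive unmasking orders, block reveals, lookahead rollouts, resampling of particles and last-in-first-out backtracking. After adding a call that remasks one position, MDM-VGB runs in the first model. Its Metropolis form with base proposals runs in both.

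\begin{theorem}[Lower bound without remasking]\label{thm:free}
There are absolute constants $c,C>0$ such that the following holds for $C(\log n)^3/n\le\eta\le1/2$. Consider token-blind access with $q=2$, or sample access with any even $q\ge4^{\sqrt{\eta n}}$. There is a family of instances with uniform base law, binary reward, $\kappa=1$, $C_{\rm act}=2$ and miss rate at most $\eta$, with this property. Any remasking-free sampler that outputs a leaf of positive reward with probability at least $1/4$ on each instance needs at least
\[
2^{c\sqrt{\eta n/\log n}}
\]
calls in the worst case.
\end{theorem}

For $\eta\le1/(20\sqrt n)$, Theorem~\ref{thm:main} solves these instances with $O(n^2)$ reveal and remask calls in expectation. The construction, given in Appendix~\ref{app:free}, shows why remasking is needed. To pass the middle depth, a state must have fully revealed one of many small groups of positions. Each group then causes misses in its own later window of depths. A sampler must therefore complete a group and later break it up while keeping its other tokens.

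\subsection{Optimal query complexity at every miss rate}

\begin{theorem}[Upper bound]\label{thm:block}
Let Assumption~\ref{ass:cal} hold, and let $\beta,\delta$ be as in Theorem~\ref{thm:main}. Suppose that $\eta(B_y)\le\eta\le1/2$ outside a set of $\pi^\star$-mass at most $\beta$. With radius $r=\lceil64\eta\sqrt n+9+\log_{3\Gamma}(2n)\rceil$ and a suitable budget, the Metropolis MDM-VGB sampler satisfies \eqref{eq:goal}. Its expected number of verifier queries is
\[
O\big(\kappa^2n^6\delta^{-2}\big)\cdot(3\Gamma)^{192\eta\sqrt n+30}.
\]
\end{theorem}

\begin{theorem}[Lower bounds for all algorithms]\label{thm:all}
There are absolute constants $c,C>0$ such that the following holds for all $q\ge2$. Let the base law be uniform. Consider an algorithm that queries $\Vh$ at up to $Q$ arbitrary states and must output a leaf of positive reward with probability at least $1/4$.
\begin{enumerate}
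\item[(a)] Let $C(1+\log_qn)/\sqrt n\le\eta\le1/2$. If the algorithm succeeds whenever Assumption~\ref{ass:cal} holds with $\kappa=2$ and the miss rate is at most $\eta$, then $Q\ge q^{c\eta\sqrt n}$.
\item[(b)] Let $C(1+\log_qn)/n\le\eta\le1/2$. If the algorithm succeeds whenever Assumption~\ref{ass:cal} holds with $\kappa=4$ and $\Prob_{y\sim\pi^\star}[S\in B_y]\le\eta$ for every $S$, then $Q\ge q^{c\eta n}$.
\end{enumerate}
\end{theorem}

The sampler of Theorem~\ref{thm:block} always returns a leaf of positive reward, and by Markov's inequality it can be cut off at twice its expected cost. Part (a) therefore matches that theorem for $\Gamma=q$, up to the constant in the exponent and polynomial factors. The largest miss rate compatible with $\operatorname{poly}(n,q)$ queries is thus of order $(1+\log_qn)/\sqrt n$.

\begin{remark}[Averaging over sequences]
Part (b) shows why the miss rate must be measured for each sequence. With only an average bound, an adversary can give each sequence its own window of depths and corrupt that window completely. The two ways of measuring coincide when misses depend only on the mask. They also coincide when there is a unique valid answer, as in a well-posed Sudoku puzzle.
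\end{remark}

\section{Conclusion and Future Work}

Remasking raises the tolerable rate of adversarial misses from about $1/n$ to about $1/\sqrt n$, and no algorithm goes substantially further. MDM-VGB achieves this in a quadratic number of steps without locating the misses.

Like \cite{JVT}, we assume that the base conditionals come from one joint law. We do not analyze the gate $\lambda>0$, momentum, shortlisting or leaf-start editing. Our dependence on $1/\delta$ is polynomial, whereas it is logarithmic for uniformly accurate verifiers. The constants are not optimized, and we report no experiments. Two questions remain open. The first is whether the exponent in Theorem~\ref{thm:free} is tight. The second is whether calibration can be replaced by a bound on the fraction of masks that are overestimated.

\appendix

\section{Table of Key Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
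Symbol & Description\\
\midrule
$\nu_p,\ \nu$ & Product mask law; measure giving each level mass one\\
$K,\ M_r$ & Mask walk; average of its first $r$ powers\\
$B_y$ & Revealed sets at which the verifier misses $y$\\
$\eta(B),\ \sigma(B)$ & Rate and surface area of $B$\\
$H$ & Leaf-holding parameter $\kappa(n+1)$\\
$\Gamma$ & Cost parameter of the token proposal\\
$\calE^{(r)}_B,\ \calR_r(B)$ & Energy and resistance of the lattice without $B$\\
\bottomrule
\end{tabular}
\end{center}

\section{From Lattice Resistance to Sampling}\label{app:reduction}

\subsection{Setup and Notation}

For a family $B$ of subsets of $[n]$ and a real function $g$ on all subsets, define
\[
\calE^{(r)}_B(g)=\frac12\sum_{S,S'\notin B}\nu(S)M_r(S,S')\big(g(S)-g(S')\big)^2 .
\]
The effective resistance $\calR_r(B)\in(0,\infty]$ is the reciprocal of the least energy of a function with $g(\emptyset)=0$ and $g([n])=1$. When it is finite, every $g$ satisfies
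\[
\big(g([n])-g(\emptyset)\big)^2\le\calR_r(B)\,\calE^{(r)}_B(g).
\]
With no deletions, \eqref{eq:K} and symmetry give $\calR_1=2n$.

We treat both chains together, setting $r=\Gamma=1$ for Definition~\ref{def:vgb}. Let $P$ be the transition matrix with leaf holding, on the states of positive stationary weight. Functions are extended by zero to other states. Throughout this appendix, Assumption~\ref{ass:cal} holds. It is equivalent to terminal anchoring together with
\begin{equation}\label{eq:cal}
\sum_z\nu(R(z))\,\Uh(z)\le HZ.
\end{equation}

\subsection{Decomposition over Target Sequences}

\begin{lemma}\label{lem:decomp}
The chain $P$ is reversible for a probability measure $\mu$ with $\mu(\calY)\ge1/3$ and $\mu(\cdot\mid\calY)=\pi^\star$. For every function $h$, writing $h_y(S)=h(y_S)$,
\[
\calD(h):=\langle h,(I-P)h\rangle_\mu\ \ge\ \frac{1}{2\kappa^2(n+1)\Gamma^r}\ \E_{y\sim\pi^\star}\,\calE^{(r)}_{B_y}(h_y).
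\]
\end{lemma}

\begin{proof}
Let $z\ne z'$ have revealed sets $S,S'$ and agree on $S\cap S'$. Let $z\vee z'$ be the state that contains the tokens of both. Before leaf holding, each chain has symmetric edge flows $f(z,z')=\nu(S)M_r(S,S')\,\phi(z,z')$, where
\[
\phi(z,z')=
\begin{cases}
\Uh(z\vee z')&\text{for MDM-VGB},\\
\min\{q^{-|S'\setminus S|}\Uh(z),\ q^{-|S\setminus S'|}\Uh(z')\}&\text{for uniform proposals},\\
\base(z\vee z')\min\{\Vh(z),\Vh(z')\}&\text{for base proposals}.
\end{cases}
\]
In the first case we used \eqref{eq:K} and divided all edge weights by $2n$.

For MDM-VGB, the stationary weights are the weighted degrees. The edges from a state $c\ne\varnothing$ to its parents have total weight $\frac12\nu(R(c))\Uh(c)$. By \eqref{eq:cal}, the degrees sum to at most $HZ$. A leaf $y$ has degree $\frac12Z\pi^\star(y)$. For the Metropolis chains, the stationary weights are $\nu(R(z))\Uh(z)$. They sum to at most $HZ$, and a leaf has weight $Z\pi^\star(y)$.

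Leaf holding multiplies the weight of each leaf by $1+H$ and preserves $f$. Afterwards the total weight $W$ is at most $\frac32HZ$ for MDM-VGB and at most $2HZ$ for the Metropolis chains. The leaves carry at least $\frac12HZ$ and $HZ$, respectively. This proves the claims about $\mu$.

Suppose that $M_r(S,S')>0$ and that neither $z$ nor $z'$ is a miss. The state $z\vee z'$ is at most $r$ reveals from each of them. In all three cases,
\[
\phi(z,z')\ge\frac{Z\,\pi^\star(z\vee z')}{\kappa\,\Gamma^r}.
\]
In the first case, $z\vee z'$ is one of $z,z'$. In the second, use $\Uh(z)\ge Z\pi^\star(z)/\kappa\ge Z\pi^\star(z\vee z')/\kappa$. In the third, use $\Vh(z)\ge V^\star(z)/\kappa\ge V^\star(z\vee z')/(\kappa C_{\rm act}^r)$. The same bounds hold for $z'$.

Now substitute into $\calD(h)=\frac1{2W}\sum_{z\neq z'}f(z,z')(h(z)-h(z'))^2$ and discard the pairs that contain a miss. Since $\pi^\star(z\vee z')=\Prob_{y\sim\pi^\star}[y_S=z,\ y_{S'}=z']$ and $W\le2\kappa(n+1)Z$, the inequality follows.
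\end{proof}

\subsection{Sampling without a Spectral Gap}

\begin{proposition}\label{prop:sample}
Let $\beta+\delta\le1/2$. Suppose that $\calR_r(B_y)\le\rho<\infty$ on a set $G$ with $\pi^\star(G)\ge1-\beta$. If $T\ge\kappa^2(n+1)\Gamma^r\rho/(2\delta^2)$, then the sampler satisfies \eqref{eq:goal} and takes at most $6T$ steps in expectation.
\end{proposition}

\begin{proof}
Finite resistance for some $y\in G$ gives an edge of positive flow at the root, so $\mu(\varnothing)>0$. Let $\xi$ be the law of the final state of one run. Then $(T+1)\xi=\one_\varnothing+T\xi P$. By reversibility, the density $v=\xi/\mu$ satisfies
\begin{equation}\label{eq:res}
v+T(I-P)v=\one_\varnothing/\mu(\varnothing).
\end{equation}
Away from the root this reads $v=\frac T{T+1}Pv$. So $v$ attains its maximum $A\ge1$ at the root. Taking the inner product of \eqref{eq:res} with $v$ gives $\|v\|_\mu^2+T\calD(v)=A$, and $\|v\|_\mu\ge1$. Therefore $h=v/A$ satisfies
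\[
0\le h\le1,\qquad h(\varnothing)=1,\qquad \calD(h)\le\frac{A-1}{TA^2}\le\frac1{4T}.
\]
By Lemma~\ref{lem:decomp} and the definition of resistance,
\[
\E_{y\sim\pi^\star}\big[\one_G(y)(1-h(y))^2\big]\le2\kappa^2(n+1)\Gamma^r\rho\,\calD(h)\le\delta^2.
\]
Hence $a:=\E_{\pi^\star}[1-h]\le\beta+\delta$.

On leaves, $\xi(y)=A\,\mu(\calY)\pi^\star(y)h(y)$. The output law is therefore $\widehat\pi=\pi^\star h/(1-a)$, which gives the pointwise bound. Both $\widehat\pi$ and $\pi^\star$ dominate the measure $\pi^\star h$, whose mass is $1-a$. So their total variation distance is at most $a$. Each run ends at a leaf with probability at least $(1-a)/3\ge1/6$. Wald's identity bounds the expected number of steps by $6T$.
\end{proof}

\section{Resistance of the Boolean Lattice after Deletions}\label{app:lattice}

\subsection{An Isoperimetric Inequality}

Write $S^i=S\triangle\{i\}$ and $\nabla_ig(S)=g(S^i)-g(S)$. For $p\in(0,1)$, let $\omega_i(S)=p$ if $i\notin S$, and $\omega_i(S)=1-p$ otherwise. Then $\nu_p(S)\omega_i(S)=\nu_p(S^i)\omega_i(S^i)$.

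\begin{lemma}\label{lem:iso}
Assign each edge $\{S,S^i\}$ of the lattice to one of its endpoints. Let $O(S)$ be the set of directions of the edges assigned to $S$. If $\nu_p(g=0)\ge\alpha$ and $\nu_p(g=1)\ge\alpha$, then
\[
\frac\alpha\pi\le\E_{S\sim\nu_p}\Big(\sum_{i\in O(S)}\omega_i(S)\,\nabla_ig(S)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P_t$ keep each bit with probability $e^{-t}$ and otherwise resample it with bias $p$. This semigroup is reversible for $\nu_p$ and flips bit $i$ at rate $\omega_i$. We first show that for $|\psi|\le1$ and every $S$,
\begin{equation}\label{eq:grad}
\sum_i\omega_i(S)\big(\nabla_iP_t\psi(S)\big)^2\le\frac1{e^t-1}.
\end{equation}
We have $P_t\psi(S)=\Psi(m)$, where $\Psi$ is the multilinear extension of $\psi$ and $m_i=e^{-t}\one_{i\in S}+(1-e^{-t})p$. Thus $|\nabla_iP_t\psi(S)|=e^{-t}|\partial_i\Psi(m)|$. Bessel's inequality for independent bits with means $m_i$ gives
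\[
\sum_im_i(1-m_i)\,\partial_i\Psi(m)^2\le1.
\]
One of $m_i$ and $1-m_i$ equals $(1-e^{-t})\omega_i(S)$, and the other is at least $e^{-t}$. This proves \eqref{eq:grad}.

Take $\psi=\operatorname{sign}(g-\E g)$, with expectations under $\nu_p$. Then
\[
\alpha\le\E|g-\E g|=\operatorname{Cov}(g,\psi)
=\int_0^\infty\E\sum_{i\in O(S)}\omega_i(S)\,\nabla_ig(S)\,\nabla_iP_t\psi(S)\,dt .
\]
The last equality integrates $-\frac d{dt}\E[gP_t\psi]$, with each edge counted once. Apply Cauchy--Schwarz to the sum, and then use \eqref{eq:grad} and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$.
\end{proof}

\subsection{Single-Token Moves}

\begin{theorem}[Resistance after adversarial deletions]\label{thm:res}
If $\sigma(B)\le1/20$, then $\calR_1(B)\le5202\,n$.
\end{theorem}

\begin{proof}
Fix $g$ and put
\[
D_p=\sum_{\substack{S,\ i\notin S\\ S,\,S\cup\{i\}\notin B}}p^{|S|}(1-p)^{n-1-|S|}\,\nabla_ig(S)^2 .
\]
The beta integral and \eqref{eq:K} give $\int_0^1D_p\,dp=2\calE_B^{(1)}(g)$. Define
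\[
a_p=\min\{a:\nu_p(g\le a)\ge1/3\},\qquad b_p=\max\{b:\nu_p(g\ge b)\ge1/3\}.
\]
Both $\nu_p(g<a_p)$ and $\nu_p(g>b_p)$ are less than $1/3$, so $a_p\le b_p$. Let $J_p=[a_p,b_p]$. Note that $J_0=\{g(\emptyset)\}$ and $J_1=\{g([n])\}$.

\emph{Step 1: each interval is short.} We claim that for $0<p<1$,
\begin{equation}\label{eq:width}
|J_p|\le34\sqrt{p(1-p)D_p}.
\end{equation}
Assume $|J_p|>0$. Off $B$, let $\tilde g$ be $(g-a_p)/|J_p|$ clipped to $[0,1]$. On $B$, let $\tilde g=0$. Since $\nu_p(B)\le1/20$, the function $\tilde g$ takes each of the values $0$ and $1$ with probability at least $1/4$.

Assign each edge with exactly one endpoint in $B$ to that endpoint, and assign the other edges arbitrarily. At $S\in B$, the sum in Lemma~\ref{lem:iso} for $\tilde g$ is at most $s_B(S)$. At $S\notin B$, it involves only edges with both endpoints outside $B$. On those edges $|\nabla_i\tilde g|\le|\nabla_ig|/|J_p|$. The lemma and Jensen's inequality give
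\[
\frac1{4\pi}\le\sigma(B)+\frac{\sqrt{p(1-p)D_p}}{|J_p|}.
\]
Since $\frac1{4\pi}-\frac1{20}>\frac1{34}$, this proves \eqref{eq:width}.

\emph{Step 2: nearby intervals meet.} Write $p=\sin^2\theta$ and $p'=\sin^2\theta'$ with angles in $[0,\pi/2]$. Suppose that $|\theta-\theta'|\le\Delta:=1/(3\sqrt n)$. The Hellinger affinity of $\nu_p$ and $\nu_{p'}$ is $\cos^n(\theta-\theta')$, so
\[
\TV(\nu_p,\nu_{p'})\le\sqrt{1-\cos^{2n}(\theta-\theta')}\le\sqrt n\,\Delta=\frac13.
\]
If $b_p<a_{p'}$, the event $\{g\le b_p\}$ has probability above $2/3$ under $\nu_p$ and below $1/3$ under $\nu_{p'}$. This is impossible. By symmetry, $J_p$ and $J_{p'}$ intersect.

\emph{Step 3: chaining.} For $u\in(0,\Delta)$, consider the angles $0$, $\pi/2$, and all $u+j\Delta<\pi/2$ with integer $j\ge0$. The intervals at consecutive angles intersect. Hence
\[
|g([n])-g(\emptyset)|\le\sum_{j\ge0:\ u+j\Delta<\pi/2}|J_{\sin^2(u+j\Delta)}|.
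\]
Average over $u$, and use $d\theta=dp/(2\sqrt{p(1-p)})$ and \eqref{eq:width}. This gives
\[
|g([n])-g(\emptyset)|\le\frac1\Delta\int_0^{\pi/2}|J_{\sin^2\theta}|\,d\theta
\le51\sqrt n\int_0^1\sqrt{D_p}\,dp\le51\sqrt{2n\,\calE^{(1)}_B(g)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:res}, Proposition~\ref{prop:sample} applies with $r=1$ and $\rho=5202n$.
\end{proof}

\subsection{Longer Moves}

At higher miss rates the walk must jump across $B$. A short jump is useful only if it is proposed often enough. We therefore apply isoperimetry to a distance defined by the probabilities of the mask walk.

\begin{theorem}\label{thm:resblock}
Let $\eta(B)\le\eta\le1/2$, let $b\ge3$, and let $r=\lceil64\eta\sqrt n+9+\log_b(2n)\rceil$. Then $\calR_r(B)\le64\,r^2n^2b^{2r}$.
\end{theorem}

\begin{proof}
Taking $p=0$ and $p=1$ shows that $\emptyset,[n]\notin B$. Partition the complement of $B$ into families $A\ni\emptyset$ and $A'\ni[n]$. We claim that
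\begin{equation}\label{eq:cut}
\sum_{S\in A'}\nu(S)M_r(S,A)\ge\frac{b^{-r}}{8r\sqrt n}.
\end{equation}
By continuity, some $p\in(0,1)$ has $\nu_p(A)=\nu_p(A')\ge1/4$. Define
\[
u=\sum_{j\ge0}b^{-j}K^j\one_A>0,\qquad d=-\log_bu,\qquad \gamma=64\eta\sqrt n+8,\qquad \ell=1+\log_b(2n).
\]
Then $r=\lceil\gamma+\ell\rceil$, $d\le0$ on $A$, and $Ku\le bu$. Since $K(S,S^i)\ge1/(2n)$, the numbers $t_i=u(S^i)/(bu(S))$ sum to at most $2n$. Also $d(S)-d(S^i)=1+\log_bt_i\le1+\sqrt{t_i}$. Therefore
\begin{equation}\label{eq:lip}
d(S)-d(S^i)\le\ell,\qquad
\Big(\sum_i\big(d(S)-d(S^i)\big)_+^2\Big)^{1/2}\le(1+\sqrt2)\sqrt n.
\end{equation}

Let $F=\{S\in A':d(S)<\gamma+\ell\}$. Suppose for a contradiction that $\nu_p(F)<1/(8\sqrt n)$. Let $\tilde g$ be $d/\gamma$ clipped to $[0,1]$. It equals $0$ on $A$ and $1$ on $A'\setminus F$, and both families have measure at least $1/8$. Assign each edge to the endpoint with larger $d$, breaking ties arbitrarily.

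Sets in $A$ contribute nothing in Lemma~\ref{lem:iso}, because $\tilde g$ vanishes at both ends of their assigned edges. Sets in $A'\setminus F$ also contribute nothing, because all their neighbors have $d\ge\gamma$. By \eqref{eq:lip} and $\pi(1+\sqrt2)<8$,
\[
\frac18\le\frac{\pi(1+\sqrt2)\sqrt n}{\gamma}\,\nu_p(B\cup F)<\frac{8\eta\sqrt n+1}\gamma=\frac18 .
\]
This is a contradiction, so $\nu(F)\ge\nu_p(F)\ge1/(8\sqrt n)$.

For $S\in F$ we have $u(S)\ge b^{-r}$. The term $j=0$ in $u(S)$ vanishes, and the terms $j>r$ sum to at most $b^{-r}/2$. Thus $\sum_{j=1}^rK^j(S,A)\ge b\cdot b^{-r}/2\ge b^{-r}$. Summing over $F$ proves \eqref{eq:cut}.

Now let $g(\emptyset)=0$ and $g([n])=1$. Apply \eqref{eq:cut} to $A=\{g\le t\}\setminus B$, and integrate over $t\in(0,1)$:
\[
\frac12\sum_{S,S'\notin B}\nu(S)M_r(S,S')\,|g(S)-g(S')|\ge\frac{b^{-r}}{8r\sqrt n}.
\]
The weights on the left sum to at most $(n+1)/2\le n$. Cauchy--Schwarz gives $\calE^{(r)}_B(g)\ge b^{-2r}/(64r^2n^2)$.
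\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $b=3\Gamma$, so that $r^2\Gamma^r\le b^r$. By Theorem~\ref{thm:resblock} and Proposition~\ref{prop:sample}, the budget $T=32\kappa^2n^2(n+1)b^{3r}/\delta^2$ suffices. Each step makes at most one verifier query, and $b^r\le2n\,b^{64\eta\sqrt n+10}$.
\end{proof}

\section{Lower Bound without Remasking}\label{app:free}

\subsection{A Sparse Barrier to Increasing Paths}

Blocking every increasing path is not enough, because a sampler could learn the value of a missed state by looking ahead. We need each path to reach a set whose nearby supersets are all blocked.

\begin{lemma}\label{lem:barrier}
Let $C(\log n)^3/n\le\eta\le1/2$ with $C$ sufficiently large. There are an integer $w=\Omega(\sqrt{\eta n/\log n})$ with $w\le\sqrt{\eta n}$, a family $B$, and a family of sets called \emph{traps}, such that:
\begin{enumerate}
\item[(i)] $B$ contains at most an $\eta$ fraction of the sets of each size;
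\item[(ii)] every maximal chain from $\emptyset$ to $[n]$ contains a trap;
\item[(iii)] adding at most $w$ elements to a trap gives a member of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
\ell=\lceil\log_2(e/\eta)\rceil,\qquad w=\big\lfloor\sqrt{\eta n/(90\ell)}\big\rfloor,\qquad m=w2^{\ell+1}.
\]
Since $\ell=O(\log n)$, a large $C$ ensures $w\ge4\ln(2/\eta)$. Moreover,
\[
(m+1)(w+1)\le8w^22^\ell\le16e\,w^2/\eta\le n/(2\ell).
\]
We may therefore choose disjoint groups $I_1,\dots,I_m\subseteq[n]$ of size $\ell$. Let $N(S)$ count the groups contained in $S$. For $0\le j\le m$, put $k_j=\lceil n/2\rceil+j(w+1)$. The windows $[k_j,k_j+w]$ are disjoint and lie in $[\frac n2,\frac n2(1+\frac1\ell)]$.

Put $S$ in $B$ if one of the following holds:
\begin{itemize}
\item $|S|\in[k_0,k_0+w]$ and $N(S)\le w$;
\item $|S|\in[k_j,k_j+w]$ and $I_j\subseteq S$, for some $j\ge1$.
\end{itemize}
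Call $S$ a trap if $|S|=k_0$ and $N(S)=0$, or if $|S|=k_j$ and $I_j\subseteq S$ for some $j\ge1$.

For (i), in a window $j\ge1$ the fraction of $k$-sets in $B$ is at most $(k/n)^\ell\le e2^{-\ell}\le\eta$. For window $0$, note that under $\nu_{1/2}$ the variable $N$ is binomial with mean $2w$. Thus $\nu_{1/2}(N\le w)\le e^{-w/4}$. The fraction of $k$-sets with $N\le w$ is nonincreasing in $k$, and $\nu_{1/2}(|S|\le k_0)\ge1/2$. So for $k\ge k_0$ this fraction is at most $2e^{-w/4}\le\eta$.

For (ii), consider the member of the chain of size $k_0$. If it is not a trap, it contains some $I_j$. The member of size $k_j$ is then a trap. For (iii), adding an element completes at most one group and destroys none.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

Take $B$ and $w$ from Lemma~\ref{lem:barrier}. At each position, declare a uniformly random half of the vocabulary \emph{allowed}, independently across positions. Let $\tau(y)=1$ if all tokens of $y$ are allowed, and $\tau(y)=0$ otherwise. Then $V^\star(z)=2^{|R(z)|-n}$ if all revealed tokens are allowed, and $V^\star(z)=0$ otherwise. Define
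\[
\Vh(z)=V^\star(z)\,\one\{R(z)\notin B\}.
\]
By (i), $[n]\notin B$. So each instance satisfies Assumption~\ref{ass:cal} with $\kappa=1$, has $C_{\rm act}=2$, and has $B_y=B$ for every valid $y$.

\paragraph{Token-blind access.}
Let $q=2$, and suppose that the sampler makes at most $Q$ calls. A fresh fair bit in each call decides which of the two new nodes receives the allowed token. Call a node \emph{trapped} if it or one of its ancestors has a trap as its revealed set. By (ii), every node of depth $n$ is trapped.

Consider a modified run, with the same randomness, in which every trapped node is reported to have value zero. In this run, the bits of calls made at trapped nodes never affect an answer. They remain independent and fair given the whole transcript. Call a node \emph{lucky} if it lies exactly $w$ generations below the first trap on its path and its last $w$ tokens are all allowed. At most $2Q$ nodes are created. So the modified run contains a lucky node with probability at most $2Q\,2^{-w}$.

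Suppose that it contains none. A trapped node within $w$ generations of its first trap has $\Vh=0$ by (iii). Any deeper trapped node contains a forbidden token and also has $\Vh=0$. By induction on the calls, the real and modified runs coincide, and every leaf found has reward zero. Thus the success probability is at most $2Q\,2^{-w}$.

\paragraph{Sample access.}
Generate each token at position $i$ as $\varphi_i(\epsilon,t)$. Here $\epsilon$ is a fresh fair bit that says whether the token is allowed, $t$ is a fresh uniform element of $[q/2]$, and $\varphi_i:\{0,1\}\times[q/2]\to\calV$ is a uniformly random bijection. Except with probability at most $Q^2/q$, all the indices $t$ are distinct. In that case each observed token is a uniformly random unused name at its position, independent of the bits. A token-blind sampler with $q=2$ can simulate this run by taking the first child in each call and inventing a name for it. Hence the success probability is at most $2Q\,2^{-w}+Q^2/q$.

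In this model $q\ge4^w$. So in both models the success probability is below $1/4$ when $Q\le2^w/16$. \qed

\section{Lower Bounds for All Algorithms}

\subsection{A Random Code with a Hidden Transition}

Fix $I\subseteq[n]$ and integers $d,w$ with $w\le d\le|I|-w$. Assume that $w\ge C_1(1+\log_qn)$ for a large absolute constant $C_1$. Include each word of $\calV^I$ in a code independently with probability $q^{d-|I|}$. Let $\tau_{I,d}(y)=q^{|I|-d}$ if the restriction of $y$ to $I$ is a codeword, and $\tau_{I,d}(y)=0$ otherwise. Let $V^\star_{I,d}$ be its value function under the uniform base law. With $j=|R(z)\cap I|$, define
\[
\Vh_{I,d}(z)=
\begin{cases}
1,&j\le d-w,\\
0,&|j-d|<w,\\
V^\star_{I,d}(z),&j\ge d+w.
\end{cases}
\]
This verifier equals $\tau_{I,d}$ on leaves. The number $X_z$ of codewords compatible with $z$ is binomial with mean $q^{d-j}$, and $V^\star_{I,d}(z)=X_z/\E X_z$. Two facts follow.
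\begin{enumerate}
\item[(F1)] Except with probability $2(q+1)^ne^{-q^w/8}\le0.01/n$, every state with $j\le d-w$ has $V^\star_{I,d}(z)\in[1/2,2]$. This follows from the Chernoff bound and a union bound.
\item[(F2)] For a fixed state with $j\ge d+w$, we have $\Prob[\Vh_{I,d}(z)\ne0]\le q^{d-j}\le q^{-w}$.
\end{enumerate}

Both proofs below end with the same argument. Suppose that there is a deterministic function $\Vh_0$, zero on leaves, with $\Prob[\Vh(z)\ne\Vh_0(z)]\le2q^{-w}$ for each $z$. Fix the algorithm's coins and run it against $\Vh_0$. This determines at most $Q$ queries and one output. The real run can succeed only if $\Vh$ differs from $\Vh_0$ at one of these states. If the random instance meets the hypotheses with probability at least $0.99$, then
\begin{equation}\label{eq:null}
0.99/4\le2(Q+1)q^{-w},\qquad\text{and so}\qquad Q\ge q^{w/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:all}}

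\paragraph{Part (a).}
Take $|I|=N=\lfloor n/2\rfloor$, $d=\lfloor N/2\rfloor$ and $w=\lfloor c_1\eta\sqrt n\rfloor$, with $c_1$ a small constant. For $C$ large, $n$ is large and $w$ meets the requirements above. Use $\tau_{I,d}$ and $\Vh_{I,d}$. On the event in (F1) we have $\Vh\le2V^\star$, so Assumption~\ref{ass:cal} holds with $\kappa=2$. Misses occur only when $|j-d|<w$.

Fix such a $j$, and let $S$ be a uniformly random $k$-set. If $\Prob[|S\cap I|=j]>0$, then $j\le k\le j+n-N$, so $p=k/n\in[1/8,7/8]$. By Stirling's formula,
\[
\Prob[|S\cap I|=j]=\frac{\Prob[\mathrm{Bin}(N,p)=j]\ \Prob[\mathrm{Bin}(n-N,p)=k-j]}{\Prob[\mathrm{Bin}(n,p)=k]}=O(n^{-1/2}).
\]
Misses therefore occupy an $O(w/\sqrt n)$ fraction of every level. This is at most $\eta$ when $c_1$ is small. By (F2), inequality \eqref{eq:null} applies with $\Vh_0(z)=\one\{j\le d-w\}$.

\paragraph{Part (b).}
Take $I=[n]$, $w=\lfloor\eta n/64\rfloor$, $m=\lceil8/\eta\rceil$ and $d_a=2aw$ for $1\le a\le m$. For $C$ large, $m\le n$ and each $d_a$ meets the requirements above. Draw independent codes, and put
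\[
\tau=\sum_a\tau_{I,d_a},\qquad \Vh=\sum_a\Vh_{I,d_a}.
\]
With probability at least $0.99$, the event in (F1) holds for every $a$. Then $\Vh\le2V^\star$. Each component has mean reward $Z_a\in[1/2,2]$, so $Z\ge m/2$.

Fix $S$. At most one index $a$ has $\big||S|-d_a\big|<w$. If there is none, no state with revealed set $S$ is a miss. Otherwise these states satisfy $\Vh\ge(V^\star-V^\star_{I,d_a})/2$. With $\kappa=4$, a miss then has $V^\star<2V^\star_{I,d_a}$. Hence
\[
\Prob_{y\sim\pi^\star}[S\in B_y]\le2Z_a/Z\le8/m\le\eta.
\]
Finally, for $z$ of depth $k$, let $\Vh_0(z)=|\{a:k\le d_a-w\}|$. By (F2),
\[
\Prob[\Vh(z)\ne\Vh_0(z)]\le\sum_{a:\ d_a\le k-w}q^{d_a-k}\le2q^{-w}.
\]
Inequality \eqref{eq:null} completes the proof. \qed

\end{document}
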